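# Sample-Preserving Compression in Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the *communication* of a locally differentially private protocol can be compressed at almost no cost in *sample* complexity. Any fully interactive $\varepsilon$-locally private protocol with $n$ users can be simulated by one with $\tilde O(n)$ users, $\tilde O(n\varepsilon^2)$ rounds, and $\tilde O(\varepsilon\sqrt n)$ bits per user. The hidden factors are polylogarithmic in $n$ and in the smaller of the domain size and the length of the original protocol. More generally, we show that 1) for every $r$, it suffices to have $\tilde O(n+\varepsilon n^{3/2}/r)$ users who send $r$ bits each, and 2) this trade-off and the number of rounds are both optimal up to polylogarithmic factors.

## 1 Introduction

In *local* differential privacy [DMNS06, KLNRS11], each of $n$ users holds one record, drawn independently from an unknown distribution. An analyst learns about the distribution from a public conversation, and the whole conversation must be differentially private in each record. A protocol is *sequentially interactive* [DJW13] if each user speaks once. It is *fully interactive* if users may speak any number of times.

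Returning to a user can save samples, because a question costs her privacy only to the extent that her record affects the answer. Joseph, Mao, Neel, and Roth [JMNR19] used this to obtain a polynomial saving. Joseph, Mao, and Roth [JMR20] then obtained an exponential saving, with a protocol that asks each user triply exponentially many questions.

Sample complexity alone therefore says little about the length of a fully interactive protocol. This leaves a basic question. How much must users talk in order to realize the sample savings of full interaction? The reduction of [JMNR19] lets users speak less by recruiting proportionally more of them, which gives the savings back. We ask for compression that keeps them.

### 1.1 Our Contributions

Consider a protocol with $n$ users and $T$ messages in total, over a domain $\mathcal X$. Throughout, $\varepsilon\le1$, $n\varepsilon^2\ge1$, and $L=\min\{T,|\mathcal X|\}$. The notation $\tilde O$ hides powers of $\log(nL)$.

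**Theorem 1.1** (Informal version of Theorem 5.2). *For every $r\ge1$, any $\varepsilon$-locally private protocol with $n$ users can be simulated by an $\varepsilon$-locally private protocol with*
$$\tilde O\big(n+\varepsilon n^{3/2}/r\big)$$
*users and $\tilde O(n\varepsilon^2)$ rounds, in which each user sends at most $r$ bits. In particular, $\tilde O(n)$ users sending $\tilde O(\varepsilon\sqrt n)$ bits each suffice.*

The simulation reproduces the distribution of the entire transcript, so it applies to every statistical task. The loss in sample complexity is $\operatorname{polylog}(n)$ in two broad settings: protocols of any length on records of $\operatorname{polylog}(n)$ bits, and protocols of quasipolynomial length on records of any size. The separation of [JMR20] shows that some dependence on $L$ is necessary.

At $r=1$ the simulation is sequentially interactive. The other end of the trade-off is the stronger statement. It implies the case $r=1$ through the reduction of [JMNR19], whereas a sequential simulation offers no way to recover the users it has added.

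Second, we show that no point of the trade-off can be improved.

**Theorem 1.2** (Informal version of Theorems 6.1 and 6.2). *There is a problem on records of $O(\log n)$ bits that $n$ users can solve, but which for every $r$ requires $\tilde\Omega(n+\varepsilon n^{3/2}/r)$ users if each sends at most $r$ messages. There is another problem that $n$ users can solve, for which every protocol with polynomially many users needs $\tilde\Omega(n\varepsilon^2)$ rounds.*

The main obstacle to Theorem 1.1 is that interactive compression is speculative. It guesses a long continuation of the conversation, asks where the guess first goes wrong, and discards the rest. Discarded guesses are cheap in bits but not in privacy. The original protocol limits the exposure of a record along any *one* transcript, and the same record may be exposed on every discarded guess.

We address this with a recursion in which each level corrects the distribution produced by the level below. A record's participation at a level is capped in inverse proportion to its accumulated exposure there. Whatever it withholds passes to higher levels, which speculate less often. The cap bounds the privacy cost of *every* record by a telescoping sum. Separately, we locate mistakes using only questions that expose the *average* record very little. It follows that the caps rarely slow the simulation down.

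### 1.2 Related Work

The closest work is [JMNR19] and [JMR20], discussed above. The reduction of [JMNR19] multiplies the number of users by the protocol's *compositionality*, which can be as large as the number of messages per user. Duchi and Rogers [DR19] proved lower bounds against fully interactive protocols for particular estimation problems.

Bassily and Smith [BS15], Feldman and Talwar [FT21], and Shah et al. [SCBKT22] compress individual locally private messages. These results shorten messages but do not reduce their number.

Barak et al. [BBCR10] compress two-party protocols to their external information cost by rejection sampling on blocks of small divergence. See also [BK18] and, for many parties, [KOS17]. Braverman and Mao [BM15] combine rejection sampling with recursion. We borrow both ideas. These compression schemes do not preserve a privacy constraint for each party.

We also use individual privacy accounting [FZ21], the dyadic tree from continual observation [DNPR10, CSS11], and Poisson acceptance tests from the exact simulation of diffusions [BPR06]. Our first lower bound combines the chain of small user groups in [JMNR19] with the masked parities of [KLNRS11]. Our second adapts the pointer chasing argument of [JMR20].

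### 1.3 Organization

Section 2 defines the models. The simulation is a composition of three reductions, given in Sections 3, 4, and 5, of which Section 4 is the core. Section 6 proves the lower bounds.

## 2 Preliminaries

### 2.1 Local Differential Privacy

The domain $\mathcal X$ and all message alphabets are countable. For a function $f$ and a distribution $P$ on $\mathcal X$, write $f(P)=\mathbb E_{x\sim P}f(x)$.

**Definition 2.1.** In each round of a *protocol*, the public coins and the transcript determine a set of users and a randomizer for each. Each selected user publishes her randomizer's output on her record. The protocol is *$\varepsilon$-locally private* if, for every value of the public coins, changing one record changes the probability of any transcript by a factor of at most $e^\varepsilon$.

**Definition 2.2.** One procedure *simulates* another *within $\beta$* if, for every $P$, its output is within total variation distance $\beta$ of the other's transcript. Both have data distribution $P$, and the simulator does not know $P$.

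A simulator can draw the original public coins first, so we treat them as fixed. List the messages one at a time as $y_1,\dots,y_T$, padding with constant messages if needed. Message $t$ is sent by user $i_t$ with law $R_t(\cdot\mid x_{i_t})$.

Fix a record $x_0$. Let $Q_t=R_t(\cdot\mid x_0)$, and let $Q$ be the transcript law when all users hold $x_0$. By privacy, all datasets produce the same set of possible transcripts. On this set define
$$w_i^t(x)=\prod_{s\le t:\ i_s=i}\frac{R_s(y_s\mid x)}{Q_s(y_s)},\qquad Z_i^t=w_i^t(P).$$
The ratio $w_i^t(x)/w_i^t(x')$ compares the probabilities of a prefix on neighboring datasets, so it is at most $e^\varepsilon$. In particular $w_i^t(x)\in[e^{-\varepsilon},e^\varepsilon]$, an interval of squared length at most $6\varepsilon^2$. For i.i.d. records, the transcript law is
$$\Pi_P(y_{\le t})=Q(y_{\le t})\prod_iZ_i^t.\tag{1}$$

Let $\Delta_t(y,x)$ be the change in $w_{i_t}(x)$ if $y_t=y$. It has mean zero for $y\sim Q_t$. Write $\operatorname{var}_t(x)=\mathbb E_{y\sim Q_t}\Delta_t(y,x)^2$.

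### 2.2 Two Query Models

**Definition 2.3.** A *Gaussian algorithm* adaptively asks a bounded number of queries $f_t:\mathcal X\to\mathbb R$ and receives $O_t=f_t(P)+\mathcal N(0,1)$, with independent noise. It has *load* $B$ and *width* $D$ if every run satisfies
$$\sup_x\sum_tf_t(x)^2\le B,\qquad\sum_t\sup_xf_t(x)^2\le D.$$

**Definition 2.4.** A *coin* for $h:\mathcal X\to[-\sigma,\sigma]$, where $\sigma\le1$, is a fresh random sign with mean $h(P)$. A *$\sigma$-polling algorithm* requests batches of coins in adaptive rounds. It has *load* $B$ if $\sum h(x)^2\le B$ for every run and every $x$, where the sum is over all coins requested.

Load will determine the number of users, and the number of coins will determine communication.

Suppose $|q|\le A$ and $\rho\le A$. To *poll $q$ with range $A$ and precision $\rho$*, request $\lceil A^2/(\sigma\rho)^2\rceil$ coins for $\sigma q/A$ and multiply their average by $A/\sigma$. The result is unbiased for $q(P)$, and its error is $\rho$-subgaussian. The poll adds at most $2q(x)^2/\rho^2$ to the load at $x$, regardless of $A$.

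### 2.3 Conventions

Assume $L\ge2$ and $\beta\le1/2$. Let $k$ be the least even integer above $C\log(nL/\beta)$, for a sufficiently large constant $C$. Constants hidden in $O(\cdot)$ do not depend on $C$.

We use standard properties of the subgaussian norm $\|\cdot\|_{\psi_2}$ [V18, Chapter 2]. Averaging $M$ independent centered copies divides it by $\sqrt M$, up to a constant. If $\|Y\|_{\psi_2}\le\rho$, then clipping $Y$ to $[-A,A]$ changes it by at most $O(\rho)e^{-\Omega(A^2/\rho^2)}$ in $L^2$.

## 3 First Reduction: From Messages to Gaussian Queries

**Theorem 3.1.** *Any $\varepsilon$-locally private protocol with $n$ users is simulated within $\beta/4$ by a Gaussian algorithm with load $B=k^{10}n\varepsilon^2$ and width $(knL)^{O(1)}$.*

By (1), the next message has law $Q_t(y)\big(1+\Delta_t(y,P)/Z^{t-1}_{i_t}\big)$. The numerator is a linear query. We will replace the denominator by a noisy quantity whose errors cancel in distribution.

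### 3.1 Bounding the Variation

Let $\theta=\beta/(k^2n)$. Divide each user's messages into consecutive *pieces*. A piece closes as soon as $w_i$ has moved by at least $\theta$ in supremum norm since the piece began. Let $w_{i,j}$ be its value when piece $j$ closes, with $w_{i,0}=1$.

Let $2^{\nu(j)}$ be the largest power of two dividing $j$, and let $p(j)=j-2^{\nu(j)}$. For each $i$ and $x$, track the running sums
$$\sum_{t:\ i_t=i}\operatorname{var}_t(x)\qquad\text{and}\qquad\sum_{j:\ \nu(j)=h}\big(w_{i,j}(x)-w_{i,p(j)}(x)\big)^2\quad(h=0,1,\dots).\tag{2}$$

**Lemma 3.2.** *At a cost of $O(nk2^{-k})$ in total variation, we may assume that every sum in (2) is always at most $19k\varepsilon^2$ and that each user closes at most $2^{k/2}$ pieces. Equation (1) and the bounds $e^{-\varepsilon}\le w_i^t\le e^\varepsilon$ continue to hold.*

*Proof.* Modify the protocol so that user $i$ with record $x$ behaves as if she held $x_0$ once one of her sums exceeds $18k\varepsilon^2$. This freezes $w_i(x)$. Pieces and sums are computed from the modified $w_i$.

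Each term is at most $6\varepsilon^2$. For fixed $h$, the intervals $(p(j),j]$ are disjoint, so each sum gains at most one nonzero term after freezing. This gives the bound $19k\varepsilon^2$. Each odd-numbered closed piece adds at least $\theta^2$ to the $h=0$ sum of some record, when $\mathcal X$ is finite. The number of closed pieces is therefore at most $\min\{T,38k|\mathcal X|/\theta^2\}\le2^{k/2}$. In particular, at most $k$ of the sums are nonempty.

It remains to bound the chance of freezing. Suppose an adapted sequence has terms in $[0,a]$, and the conditional expected sum of its future terms is always at most $a$. Split it into stretches that end when their sum reaches $2a$. By Markov's inequality, each further stretch is completed with conditional probability at most $1/2$. The total thus reaches $3ak$ with probability at most $2^{-k}$.

On any dataset with $x_i=x_0$, the process $w_i^t(x)$ is a martingale in an interval of squared length $a=6\varepsilon^2$. By orthogonality of increments, the preceding bound applies to its conditional variances. It also applies to its squared increments between the closing times of pieces $0,2^h,2\cdot2^h,\dots$. So $(i,x)$ freezes with probability at most $k2^{-k}$. Changing $x_i$ to $x$ multiplies probabilities by at most $e$. The two protocols agree until some user freezes on her own record, and a union bound finishes the proof. ∎

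### 3.2 Replacing the Denominators

Fix a user and drop the index $i$. Write $Z_j=w_j(P)$. We maintain *tokens* $z_j$, starting from $z_0=1$. When piece $j$ closes, let
$$\zeta=z_{p(j)}+Z_j-Z_{p(j)}.$$
Draw an integer $G\ge0$ with $\Pr[G\ge l]=2^{-l}$. Let $\eta=k^{-3}$. Ask the query $(w_j-w_{p(j)})/\eta$ a total of $G+1$ times to obtain $Y_a=\zeta+\eta N_a$ for $0\le a\le G$, with $N_a$ standard normal. Define $z_j$ by the randomly truncated geometric series
$$\frac1{z_j}=\frac1{Y_0}\sum_{l=0}^G\prod_{a=1}^l2\Big(1-\frac{Y_a}{Y_0}\Big).$$

Call the token *ideal* if each $N_a$ is conditioned on $|N_a|\le k$. For ideal tokens and $\zeta\in[1/3,3]$,
$$\mathbb E\Big[\frac1{z_j}\,\Big|\,\zeta,Y_0\Big]=\frac1{Y_0}\sum_{l\ge0}\Big(1-\frac\zeta{Y_0}\Big)^l=\frac1\zeta,\qquad|z_j-\zeta|=O(k^{-2}).$$
The chain $j,p(j),p(p(j)),\dots$ has length at most $k$. By induction along it, $|z_j-Z_j|=O(1/k)$ and $\zeta$ stays in $[1/3,3]$.

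The *ideal process* uses ideal tokens. It draws a message in a user's piece $j+1$ from
$$Q_t(y)\Big(1+\frac{\Delta_t(y,P)}{z_j+Z^{t-1}-Z_j}\Big).\tag{3}$$

**Lemma 3.3.** *The transcript of the ideal process has law exactly $\Pi_P$.*

*Proof.* Fix a transcript, and set $Z_j=Z^T$ for indices after the user's last closed piece. Over piece $j+1$, the parenthesized factors in (3) telescope to $F_j=1+(Z_{j+1}-Z_j)/z_j$. We claim that whenever $2^h$ divides $j$,
$$\mathbb E\Big[\prod_{j\le l<j+2^h}F_l\,\Big|\,z_j\Big]=1+\frac{Z_{j+2^h}-Z_j}{z_j},$$
where the expectation is over the tokens' own randomness.

This is immediate for $h=0$. For $h>0$, let $j'=j+2^{h-1}$, so that $p(j')=j$. Given $z_j$, the two halves of the product are independent. Put $\zeta=z_j+Z_{j'}-Z_j$. By induction, their expectations are $\zeta/z_j$ and $1+(Z_{j+2^h}-Z_{j'})/\zeta$. Multiplying proves the claim.

Taking $j=0$ and $h=k$, the user's factors have expected product $Z^T$. Different users have independent token randomness, so we recover (1). ∎

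### 3.3 Proof of Theorem 3.1

The Gaussian algorithm computes tokens with unconditioned noise, caps $G$ at $k$, and clips tokens to $[1/3,3]$. To produce a message, it repeats the following trial.

1. Draw $y\sim Q_t$.
2. Ask $\Delta_t(y,\cdot)/(\eta z_j)$ and multiply the answer by $\eta$. This gives $Y=u(y)+\eta N$, where $u(y)=\Delta_t(y,P)/z_j$.
3. Accept $y$ with probability $(1+Y)/10$, clipped to $[1/100,1]$.

It gives up after $\lceil100(k+\ln T)\rceil$ trials for one message. This happens anywhere in the run with probability at most $e^{-k}$.

*Accuracy.* Replacing all tokens by ideal ones costs $O(n2^{-k/2})$ in total variation. With ideal tokens, $1+u(y)\in[1/8,8]$. On this range, the expected acceptance probability $a(u)$ satisfies $10a'(u)=1+O(e^{-k})$, and also $10a(0)=1+O(e^{-k})$. Hence $a(u)/a(0)=1+u+O(e^{-k}|u|)$.

The density in (3) relative to $Q_t$ is $1+u(y)+O(\theta|u(y)|)$, since $|Z^{t-1}-Z_j|\le\theta$. As $\mathbb E_{Q_t}u=0$, the actual and ideal densities differ by $O(\theta)(|u(y)|+\mathbb E_{Q_t}|u|)$. Both are bounded below by a constant. Their KL divergence is therefore $O(\theta^2)\operatorname{var}_t(P)$. By Lemma 3.2, these divergences sum to $O(\theta^2kn)$. Pinsker's inequality and Lemma 3.3 bound the total error so far by $\beta/8$.

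*Load.* Let $V(x)$ be the sum of squared queries at $x$. By Lemma 3.2, tokens contribute $O(k^9n\varepsilon^2)$. Messages contribute at most $9k^6\Xi(x)$, where $\Xi(x)$ sums $\Delta_t(y,x)^2$ over all trials.

Let $s=1/2000$. Let $\psi_l$ be the conditional moment generating function, at $s$, of message $t$'s contribution to $\Xi(x)$ when $l$ trials are allowed. Each term is at most $6$, and each trial fails with probability at most $0.99$. So
$$\psi_l-1\le2s\operatorname{var}_t(x)+0.995(\psi_{l-1}-1),$$
which gives $\psi_l\le1+\operatorname{var}_t(x)$. It follows that $\mathbb Ee^{s\Xi(x)}\le e^{19kn\varepsilon^2}$. Integrating this tail bound gives $\mathbb E\big[V(x)\mathbf 1\{V(x)>B\}\big]\le e^{-k}$.

Finally, set each query to zero at every $x$ whose running sum of squares, including that query, exceeds $B$. The load is now $B$ in every run. The KL divergence caused by this change is half the expected sum of squared changes in the query means. By Jensen's inequality it is at most $e^{-k}$.

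There are $O(T(k+\log T))$ queries. The width is at most $B$ times the smaller of this number and $|\mathcal X|$. ∎

## 4 Second Reduction: Compression That Preserves Load

**Theorem 4.1.** *Let a Gaussian algorithm have load $B\ge1$ and width $D\ge B$. Let $k$ be an even integer exceeding a sufficiently large constant times $\log(2D)$. For every $\sigma\in(0,1]$, the algorithm is simulated within $e^{-k/3}$ by a $\sigma$-polling algorithm with*
$$\text{load }k^{O(1)}B,\qquad k^{O(1)}B\text{ rounds},\qquad k^{O(1)}B^{3/2}/\sigma^2\text{ coins}.$$

### 4.1 Segments

Fix the Gaussian algorithm's internal randomness, and let $\gamma=k^{-2}$. A query $f$ can be replaced by $j$ copies of $f/\sqrt j$ without changing load or width. We may therefore assume $\|f_t\|_\infty^2\le\gamma^2/8$. In this section $T$ denotes the number of queries, padded to be the same in every run.

Time $0$ is *checkpoint* number $0$. The next checkpoint occurs when the sum of $\|f_t\|_\infty^2$ since the previous one reaches $\gamma^2/8$, or at time $T$. Between consecutive checkpoints this sum is at most $\gamma^2/4$. There are at most $8D/\gamma^2+2\le2^{k/2}$ checkpoints.

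A *segment* extends a history $O_{\le u}$ from a checkpoint $u$ to a later checkpoint $v$. It consists of answers $O_t$ and functions $g_t$ for $u<t\le v$, with $g_t(x)\in\{0,f_t(x)\}$. We think of $g_t$ as the part of $f_t$ that has been taken into account. We write $g(x)$ for the vector $(g_t(x))_{u<t\le v}$, and likewise for other sequences. Vector norms are Euclidean.

**Definition 4.1.** A random segment is *faithful* if, for each $t$, conditioned on $v\ge t$, on $(g_s,O_s)_{s<t}$, and on $g_t$, the answer $O_t$ has law $\mathcal N(g_t(P),1)$.

By the tower property, faithfulness is preserved by mixing, by appending a conditionally faithful segment, and by stopping early using only the past and independent randomness.

It is also preserved by *tilting*. Suppose $d_t(x)\in\{0,f_t(x)-g_t(x)\}$ is determined by $O_{<t}$ and $g_{\le t}$, and put
$$\Lambda=\big\langle d(P),\ O-g(P)-\tfrac12d(P)\big\rangle.\tag{4}$$
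Multiplying a faithful law by $e^\Lambda$ shifts the mean of each Gaussian factor by $d_t(P)$ and changes nothing else. The result is a probability law under which $(v,O,g+d)$ is faithful.

### 4.2 The Algorithm

Let $H$ be the least integer with $\gamma^22^{H-1}>4k^3B$. Then $2^H=O(k^7B)$ and $H\le k$. Define
$$M_H=\Big\lceil\frac{k^3}{1-3/k}\Big\rceil,\qquad M_{\lambda-1}=\Big\lceil\frac{2M_\lambda}{1-3/k}\Big\rceil,\qquad R_\lambda=\min\{2^{\lambda+1},\sqrt B\}.$$
For $1\le\lambda\le H$, these satisfy
$$B\le2^\lambda M_\lambda=O(k^{10}B).\tag{5}$$

Each level $1\le\lambda\le H$ has a public *weight function* $\omega_\lambda:\mathcal X\to[1,\infty)$, initially $1$. Weights are global. They are not restored when work is discarded.

The procedure $\mathrm{Sample}(\lambda)$ extends a given history by a segment. At level $0$, it returns independent $\mathcal N(0,1)$ answers up to time $T$, with $g=0$. At level $\lambda\ge1$, it repeats the following *attempt* until one is accepted.

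1. **Propose.** Call $\mathrm{Sample}(\lambda-1)$. If the result ends before $T$, call it again from there and concatenate. Denote the proposal by $(\bar v,O,g)$.

2. **Select.** For each $x$ and $u<t\le\bar v$, let
$$d_t(x)=\big(f_t(x)-g_t(x)\big)\cdot\mathbf 1\Big\{\sum_{u<s\le t}\big(f_s(x)-g_s(x)\big)^2\le\Big(\frac{2^\lambda}{\omega_\lambda(x)}\Big)^2\Big\}.$$
Let $a_t(x)=\big(\sum_{u<s\le t}d_s(x)^2\big)^{1/2}$ and $W_t=a_t(P)$.

3. **Cut.** Use Section 4.3 to choose a checkpoint $v\le\bar v$ before $W_t$ becomes large. Discard everything after $v$.

4. **Charge.** Let $\chi(x)$ be the maximum of $a_v(x)$ and the values at $x$ of all functions polled in step 3. Add $\chi/M_\lambda$ to $\omega_\lambda$.

5. **Test.** Use Section 4.4 to accept with probability close to $e^{\Lambda-1/k}$. On acceptance, return $(v,O,g+d)$.

The polling algorithm runs $\mathrm{Sample}(H)$ from the empty history and outputs its answers. It aborts if some level $\lambda$ would begin more than $M_\lambda$ attempts in total.

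For each $x$, the vectors $g(x)$ and $d(x)$ have disjoint supports, and $\|d(x)\|\le2^\lambda$. By induction, $\|g(x)+d(x)\|^2\le2\cdot4^\lambda$ at level $\lambda$. Together with the load bound, this gives
$$\|g(x)+d(x)\|\le R_\lambda,\tag{6}$$
both before and after the cut.

### 4.3 Finding the Cut

The cut has two requirements. It must be a stopping time, although binary search looks ahead. It must also avoid asking a precise question on which much of the population is active. We meet the first with thresholds that depend on the dyadic order of a checkpoint, and the second by raising precision gradually.

Let $\alpha=\gamma/(3k)$. Give checkpoint number $j\ge1$ the threshold
$$\tau_j=\gamma\big(2-\nu(j)/k\big)\in[3\gamma/2,2\gamma].$$
To *probe* checkpoint $j$, which occurs at time $t$, poll $s\,a_t$ successively for $s=2^{-\lceil\log_2R_\lambda\rceil},\dots,\tfrac12,1$. Use range $R_\lambda$ and precision $\alpha/k$. If an estimate exceeds $1$, stop and say that $j$ *fires*. Otherwise, $j$ fires if the last estimate exceeds $\tau_j$.

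By convention, numbers up to the start of the proposal do not fire, and numbers from its end onward do. Run binary search on $(0,2^{k/2}]$, moving to the left half when the midpoint fires and to the right half otherwise. Let $v$ be the time of the resulting checkpoint.

This uses at most $k^2$ polls. Call a poll *accurate* if its error is at most $\alpha$. Each is accurate except with probability $2e^{-k^2/2}$.

**Lemma 4.2.** *Assign an independent probe to every checkpoint strictly inside the proposal, and suppose all their polls are accurate. Then:*

1. *the search returns the first checkpoint that fires;*
2. *$W_v\le3\gamma$, and $W_v\ge\gamma$ if $v<\bar v$;*
3. *$\chi(P)\le3k^2+1$.*

*Parts 2 and 3 need only the polls actually made to be accurate.*

*Proof.* If checkpoint $j$ at time $t$ fires, then $W_t>\tau_j-\alpha$. If it does not, then $W_t\le\tau_j+\alpha$.

Suppose $j'<j$ and $\nu(j')<\nu(j)$. Then $\tau_{j'}\ge\tau_j+3\alpha$. Since $W$ is nondecreasing, $j$ fires whenever $j'$ does. The conventions at both ends preserve this implication. In a dyadic interval, every number left of the midpoint has smaller $\nu$ than the midpoint. So when the search moves right, it skips no firing checkpoint. This proves part 1.

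The checkpoint before $v$ is either the start of the proposal or did not fire, so $W\le2\gamma+\alpha$ there. Between consecutive checkpoints, $W$ grows by at most $\gamma/2$. Hence $W_v\le3\gamma$. If $v<\bar v$, its probe fired, so $W_v>3\gamma/2-\alpha\ge\gamma$.

The first function polled in a probe is bounded by $1$. Each later one is twice a function whose estimated mean was at most $1$. Thus every polled function has mean at most $3$. Bounding the maximum in $\chi$ by a sum proves part 3. Probes that the search does not use affect neither $v$ nor $\chi$, which gives the last statement. ∎

### 4.4 The Acceptance Test

Write $R=R_\lambda$, $c=1/k=k\gamma$, and $\mu=g+d/2$. We construct an estimate $\hat\Lambda\in[-c,c]$ of (4) in two rounds.

First, draw $M=\lceil k^2R^2/\sigma^2\rceil$ independent uniform sign vectors $G_j\in\{\pm1\}^{v-u}$. For each $j$, clip $\langle G_j,\mu(x)\rangle$ to $\pm k\|\mu(x)\|$, multiply by $\sigma/(kR)$, and request a coin $b_j$ for this function. Set
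$$\hat\mu=\frac{kR}{\sigma M}\sum_jb_jG_j.$$
This adds at most $2k^2\|\mu(x)\|^2$ to the load at $x$.

Second, let $q(x)=\langle d(x),O-\hat\mu\rangle$, and let $\bar q(x)$ be $q(x)$ clipped to $\pm k(1+\|d(x)\|)$. Poll $\bar q$ with range $2kR$ and precision $\gamma$. Clip the result to $[-c,c]$ to obtain $\hat\Lambda$.

The test draws $K\sim\mathrm{Poisson}(2c)$, capped at $k$. It computes $K$ independent estimates and accepts with probability
$$\prod_{j=1}^K\frac{1+\hat\Lambda_j/c}2.$$

**Lemma 4.3.** *Suppose the segment after the cut is faithful, satisfies (6), and always has $W_v\le3\gamma$. Then*
$$\mathbb E\,\big|\Pr[\mathrm{accept}\mid\mathrm{segment}]-e^{\Lambda-c}\big|=O(e^{-k}).$$

*Proof.* Let $\xi=O-g(P)$. By the exponential martingale, $\langle a,\xi\rangle$ is $\rho$-subgaussian for any predictable vector $a$ that always has $\|a\|\le\rho$. Since $\|d(P)\|\le W_v\le3\gamma$, we have $\|\Lambda\|_{\psi_2}=O(\gamma)$.

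Condition on the segment. Without clipping, $\hat\mu$ would have mean $\mu(P)$. By Cauchy–Schwarz, clipping moves this mean by at most $O(R)e^{-\Omega(k^2)}$ in norm. For a fixed vector $a$, we have $|\langle a,b_jG_j\rangle|=|\langle a,G_j\rangle|$. Averaging over $j$ therefore gives
$$\|\langle a,\hat\mu-\mu(P)\rangle\|_{\psi_2}=O(\|a\|).\tag{7}$$

Now remove the conditioning, fix $x$, and write
$$q(x)=\langle d(x),\xi\rangle-\tfrac12\langle d(x),d(P)\rangle-\langle d(x),\hat\mu-\mu(P)\rangle.$$
On the event $2^{j-1}\le1+\|d(x)\|<2^j$, the first term agrees with the same sum stopped before its variance exceeds $4^j$. At most $k$ values of $j$ occur, so
$$\Pr\big[|\langle d(x),\xi\rangle|>s(1+\|d(x)\|)\big]\le2ke^{-s^2/8}.$$
Together with (7), this shows that $q(x)/(1+\|d(x)\|)$ has $\psi_2$ norm $O(\sqrt{\log k})$. Hence $\|q(x)-\bar q(x)\|_{L^2}\le Re^{-2k}$. The same bound holds after averaging over $x\sim P$.

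Next, $q(P)=\Lambda-\langle d(P),\hat\mu-\mu(P)\rangle$ has $\psi_2$ norm $O(\gamma)$. Its conditional mean given the segment is within $O(R)e^{-\Omega(k^2)}$ of $\Lambda$. The error of the final poll is conditionally centered and has $\psi_2$ norm $O(\gamma)$. So the last clipping, at $c=k\gamma$, changes the estimate by $O(Re^{-2k})$ in $L^2$. Writing $\Lambda'=\mathbb E[\hat\Lambda\mid\mathrm{segment}]$, we conclude that
$$\|\Lambda'-\Lambda\|_{L^2}=O(Re^{-2k})\le e^{-k}.$$

Without the cap on $K$, the Poisson generating function gives conditional acceptance probability exactly $e^{\Lambda'-c}$. The cap changes this by at most $e^{-k}$. Finally,
$$\mathbb E|e^{\Lambda'}-e^\Lambda|\le\|\Lambda'-\Lambda\|_{L^2}\,\|e^c+e^\Lambda\|_{L^2}=O(e^{-k}).\qquad∎$$

### 4.5 Cost and Progress

The next two lemmas explain the choice of weights. The first controls every record, including on discarded work.

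**Lemma 4.4.** *Every run obeys the three resource bounds of Theorem 4.1. The algorithm aborts with probability at most $He^{-2k}$.*

*Proof.* An attempt at level $\lambda$ uses, apart from its recursive calls, $O(k^2)$ rounds and $k^{O(1)}R_\lambda^2/\sigma^2$ coins. By (5),
$$\sum_\lambda M_\lambda=O(k^{10}B),\qquad\sum_\lambda M_\lambda R_\lambda^2=O(k^{10}B)\sum_\lambda\min\{2^\lambda,B2^{-\lambda}\}=O(k^{10}B^{3/2}).$$
This bounds the rounds and coins.

For the load, fix $x$. Consider an attempt at level $\lambda$ that raises $\omega_\lambda(x)$ from $\omega$ to $\omega'=\omega+\chi(x)/M_\lambda$. Its recursive calls do not change $\omega_\lambda$. Step 2 therefore ensures $\chi(x)\le2^\lambda/\omega$, and also $\chi(x)^2\le B\le2^\lambda M_\lambda$. Thus
$$\chi(x)^2\le2^\lambda M_\lambda\min\Big\{1,\frac{\omega'-\omega}\omega\Big\}\le2^{\lambda+1}M_\lambda\ln\frac{\omega'}\omega.$$
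There are at most $M_\lambda$ attempts at this level, so $\omega_\lambda\le1+\sqrt B$ throughout. Telescoping and summing over levels gives
$$\sum_{\text{all attempts}}\chi(x)^2\le k^{O(1)}B.\tag{8}$$

An attempt's own coins add at most $k^{O(1)}\big(1+\chi(x)^2+\|g(x)+d(x)\|^2\big)$ to the load. Every nonzero coordinate of $g(x)+d(x)$ was selected in this attempt or in one nested inside it. So $\|g(x)+d(x)\|^2$ is at most the sum of $\chi(x)^2$ over those attempts. Each attempt is counted in this way at most $H$ times, and (8) gives the load bound.

Finally, an attempt with $K=0$ is always accepted, and $\Pr[K=0]\ge1-2/k$. Draw each level's Poisson variables in advance. By Hoeffding's inequality, at least $(1-3/k)M_\lambda$ of the first $M_\lambda$ are zero, except with probability $e^{-2k}$. Suppose this holds at every level. Level $H$ receives one call. If level $\lambda$ makes at most $M_\lambda$ attempts, then level $\lambda-1$ receives at most $2M_\lambda$ calls and finishes them within $M_{\lambda-1}$ attempts. By downward induction there is no abort. ∎

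The second lemma shows that the weights stay small on average, which forces the simulation to finish.

**Lemma 4.5.** *If there is no abort and all polls made in step 3 are accurate, then $\mathrm{Sample}(H)$ returns a segment that ends at $T$ and has $g=f$.*

*Proof.* Let $\bar\omega$ be the sum of the $H$ weight functions at the end of the run. By Lemma 4.2, each has mean at most $3k^2+2$, so $\bar\omega(P)\le4k^3$. Define the *progress* of any segment in the run by
$$\Phi=\mathbb E_{x\sim P}\big[\bar\omega(x)\|f(x)\|^2\big].$$
Progress adds under concatenation, and no segment has progress above $4k^3B$.

We claim that a segment returned at level $\lambda\ge1$ either ends at $T$ or has $\Phi\ge\gamma^22^{\lambda-1}$. Suppose it ends before $T$.

If $\lambda=1$, the proposal reached $T$, so $v<\bar v$. Then $\Phi\ge\mathbb E\|d(x)\|^2\ge W_v^2\ge\gamma^2$.

If $\lambda\ge2$ and $v=\bar v$, the segment spans two segments of level $\lambda-1$, both ending before $T$. The claim follows by induction.

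If $\lambda\ge2$ and $v<\bar v$, then $W_v\ge\gamma$. Consider any $x$ with $d(x)\ne0$. One of the two recursive calls left out a coordinate of $f(x)$ at or before time $v$. By step 2 of that call, $\|f(x)\|>2^{\lambda-1}/\bar\omega(x)$. Hence, for every $x$,
$$\|d(x)\|\le2^{-(\lambda-1)}\,\bar\omega(x)\|f(x)\|^2.$$
Taking expectations gives $\Phi\ge2^{\lambda-1}\gamma$, which proves the claim.

Since $\gamma^22^{H-1}>4k^3B$, the segment at level $H$ ends at $T$. Its cap in step 2 is at least $2^H/(1+\sqrt B)\ge\sqrt B$, so no coordinate is left out. ∎

### 4.6 Proof of Theorem 4.1

It remains to check the output distribution. Consider the procedure without aborts. We show that, for every starting history and all starting weights, the output of $\mathrm{Sample}(\lambda)$ is within $\delta_\lambda$ of a faithful segment with $\sup_x\|g(x)\|^2\le2\cdot4^\lambda$, where
$$\delta_0=0,\qquad\delta_\lambda=8\delta_{\lambda-1}+O(e^{-k}).$$

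Condition on everything before an attempt, which fixes $\omega_\lambda$. Apply the induction hypothesis to the first recursive call. Then apply it to the second, conditionally on everything the first did. By mixing and concatenation, the proposal is within $2\delta_{\lambda-1}$ of a faithful one.

Replace the proposal by this faithful one. Also replace each poll in step 3 by its law conditioned on being accurate, at a cost of $O(e^{-k})$. The probe at time $t$ depends only on $a_t$ and independent randomness. By Lemma 4.2, the cut is then a stopping time, so the cut segment is faithful and has $W_v\le3\gamma$.

Lemma 4.3 and tilting now apply. They show that the subprobability law of the attempt's accepted output is within $4\delta_{\lambda-1}+O(e^{-k})$, in $L^1$, of $e^{-c}$ times a faithful law. This faithful law may depend on earlier attempts through the weights, but mixtures of faithful laws are faithful. The expected number of attempts is at most $e^{2c}\le2$. Summing over attempts and normalizing gives the recurrence. Hence $\delta_H=O(8^He^{-k})\le e^{-k/2}$.

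Let $E$ be the event that the segment ends at $T$ and has $g=f$. By Lemmas 4.4 and 4.5, the actual output satisfies $E$ except with probability $e^{-k}$. The nearby faithful segment therefore satisfies it except with probability $2e^{-k/2}$. Restricted to $E$, the answers of a faithful segment have density at most $\prod_t\varphi(O_t-f_t(P))$, where $\varphi$ is the standard normal density. This product is the density of a true run. The faithful answers are thus within $2e^{-k/2}$ of a true run. Adding $\delta_H$ and the abort probability gives error at most $e^{-k/3}$. ∎

## 5 Third Reduction: Reusing Users

We now obtain all coins from one pool of $N$ users, choosing a random member for each coin. The polling algorithm then sees the pool's empirical distribution $\hat P$ in place of $P$. Privacy makes this substitution harmless.

**Lemma 5.1.** *Let $\hat P$ be the empirical distribution of $N$ independent draws from $P$. For any $\varepsilon$-locally private protocol with $n$ users,*
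$$\mathbb E\,d_{TV}(\Pi_P,\Pi_{\hat P})\le\sqrt{3n\varepsilon^2/N}.$$

*Proof.* For a fixed transcript, $w_i^T(\hat P)$ has mean $Z_i^T$ and variance at most $1.5\varepsilon^2/N$. The second derivative of $-\ln$ is at most $e^2$ on $[1/e,e]$. So $\mathbb E[\ln Z_i^T-\ln w_i^T(\hat P)]\le6\varepsilon^2/N$. By (1), summing over $i$ and averaging the transcript over $\Pi_P$ gives $\mathbb E\,\mathrm{KL}(\Pi_P\|\Pi_{\hat P})\le6n\varepsilon^2/N$. Pinsker's and Jensen's inequalities finish the proof. ∎

**Theorem 5.2.** *Let $\mathcal A$ be an $\varepsilon$-locally private protocol with $n$ users and at most $T$ messages over $\mathcal X$, where $\varepsilon\le1\le n\varepsilon^2$. Let $L=\min\{T,|\mathcal X|\}$, $0<\beta\le1/2$, and $k=\Theta(\log(nL/\beta))$ as in Section 2.3. For every integer $r\ge1$, there is an $\varepsilon$-locally private protocol that simulates $\mathcal A$ within $\beta$ and has*
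$$N\le k^{O(1)}\Big(n+\frac{\varepsilon n^{3/2}}r\Big)+O\Big(\frac{n\varepsilon^2}{\beta^2}\Big)$$
*users. It uses at most $k^{O(1)}n\varepsilon^2$ rounds, and each user sends at most $r$ bits.*

*Proof.* Let $\sigma=\varepsilon/k^2$. Theorems 3.1 and 4.1 give a $\sigma$-polling algorithm that simulates $\mathcal A$ within $\beta/2$. It has the stated number of rounds, load $B'=k^{O(1)}n\varepsilon^2$, and at most $S=k^{O(1)}\varepsilon n^{3/2}$ coins.

If $r<2k$, obtain each coin from a new user, who sends a sign with mean $h(x)$. This is $\varepsilon$-locally private and needs $S\le2kS/r$ users.

Otherwise, take a pool of
$$N=\big\lceil\max\{k^3B'/\varepsilon^2,\ 4S/r,\ 48n\varepsilon^2/\beta^2\}\big\rceil$$
users. Assign each coin to an independent uniformly random member. Halt if anyone would receive more than $r$ coins. A user answers coins from the same round in order.

A user with record $x$ keeps a number $w$, initially $1$. While $|\ln w|\le\varepsilon/4$, she answers a coin for $h$ with a sign $b$ of mean $h(x)$ and multiplies $w$ by $1+bh(x)$. Once $|\ln w|>\varepsilon/4$, she *retires*: she sends uniform signs and leaves $w$ unchanged. Note that $w$ is a function of $x$ and the public transcript.

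*Privacy.* One answer changes $\ln w$ by at most $2\sigma\le\varepsilon/4$. So $|\ln w|\le\varepsilon/2$ for every record and every transcript. If a user sent $j$ signs, her factor in the transcript's probability is $2^{-j}w$. Changing her record changes this by a factor of at most $e^\varepsilon$.

*Accuracy.* Fix the pool's records, and consider the process without retirement or halting. It runs the polling algorithm exactly, with distribution $\hat P$. Its output is therefore within $\beta/2$ of $\Pi_{\hat P}$.

Let $U_i$ be the sum of $h(x_i)^2$ over coins assigned to user $i$. Its terms are at most $\sigma^2$. Their conditional expectations sum to at most $B'/N$, by the load bound. Hence $\mathbb Ee^{U_i/\sigma^2}\le e^{2B'/(N\sigma^2)}$, and except with probability $e^{-k}$,
$$U_i\le2B'/N+k\sigma^2\le3\varepsilon^2/k^3.$$
An increment of $\ln w$ has conditional mean in $[0,h(x_i)^2]$ and range at most $3|h(x_i)|$. Apply the maximal Azuma–Hoeffding inequality, stopping before $U_i$ exceeds $3\varepsilon^2/k^3$. It shows that user $i$ retires with probability at most $2e^{-k}$ in total.

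Similarly, she receives more than $2S/N+k\le r$ coins with probability at most $e^{-k}$. So retirement and halting add at most $3Ne^{-k}\le\beta/4$ to the error. Averaging over the pool, Lemma 5.1 adds at most $\beta/4$. ∎

Taking $r$ of order $\varepsilon\sqrt n$ and $\beta$ constant gives the sample-preserving compression in Theorem 1.1.

## 6 Matching Lower Bounds

### 6.1 Users and Messages

The *chained parity* problem has a parameter $m$. Let $b=\lceil8\log_2m\rceil$. There are secrets $s_1,\dots,s_m\in\mathbb F_2^b$, and $s_0=0$. A record is
$$\big(g,\ j,\ z,\ \langle z,s_{g-1}\rangle+s_g[j]\big),$$
where the group $g\in[m]$, the position $j\in[b]$, and $z\in\mathbb F_2^b$ are uniform. We call the last entry the label. The goal is to output $s_m$ with probability at least $2/3$. Records have $O(\log m)$ bits.

**Theorem 6.1.** *Let $\varepsilon\le1$ and let $m$ be sufficiently large. Chained parity has an $\varepsilon$-locally private protocol with $n=O(m^2\log^3(m)/\varepsilon^2)$ users and success probability $0.99$. Any $\varepsilon$-locally private protocol that solves it with $N$ users, each sending at most $r$ messages of any length, has*
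$$N=\Omega\big((m^2+m^3/r)/\varepsilon^2\big).$$

*Proof.* For the upper bound, process the pairs $(g,j)$ in order. A user with the current pair unmasks her label using the estimate of $s_{g-1}$ and sends a sign biased toward the result, with mean $\pm\tanh(\varepsilon/2)$. All other users send uniform signs. The analyst takes the majority. Each record biases exactly one sign, so the protocol is $\varepsilon$-locally private. With the correct $s_{g-1}$, the signs have mean $\pm\tanh(\varepsilon/2)/(mb)$. Hoeffding's inequality and a union bound give the stated $n$.

For the lower bounds, take the secrets uniform. Let $P_p$ be the record distribution with the labels of groups above $p$ replaced by uniform bits. It depends only on $s_1,\dots,s_p$, and $P_m=P$.

*The bound on $N$.* Let $Z_i'=w_i^T(P_{m-1})$. Then $Z_i'/Z_i^T=1+O(\varepsilon/m)$. This ratio has mean $1$ under $\Pi_P$, because it is the likelihood ratio for changing only user $i$'s distribution. By (1), $\mathrm{KL}(\Pi_P\|\Pi_{P_{m-1}})=O(N\varepsilon^2/m^2)$. Since $P_{m-1}$ does not depend on $s_m$, we need $N=\Omega(m^2/\varepsilon^2)$.

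*Reduction to sequential protocols.* We use the rejection sampling of [JMNR19]. To simulate message $t$, ask new users one by one. A user with record $x$ publishes $y$ with probability $w_{i_t}^{t-1}(x)R_t(y\mid x)/(2e)$, and otherwise declines. The probability of each $y$ varies with $x$ by a factor of at most $e^\varepsilon$. These probabilities sum to at most $1/2$, so the same holds for declining. By (1), the first published message has the correct law, and it takes at most $2e^2<15$ users in expectation. By Markov's inequality, some sequential protocol with $90Nr$ users succeeds with probability at least $1/2$.

*The sequential bound.* Let $N_0=\lfloor m^2/\varepsilon^2\rfloor$. It suffices to rule out sequential protocols with $(m-1)N_0$ users.

For $\phi:\mathcal X\to[-1,1]$, put $\phi_{g,j}(z)=\frac12\big(\phi(g,j,z,0)-\phi(g,j,z,1)\big)$. In terms of Fourier coefficients,
$$\phi(P_g)-\phi(P_{g-1})=\frac1m\,\mathbb E_j\big[(-1)^{s_g[j]}\,\widehat{\phi_{g,j}}(s_{g-1})\big].\tag{9}$$
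By Cauchy–Schwarz,
$$\big(\phi(P)-\phi(P_p)\big)^2\le F_p(\phi):=\frac1m\sum_{g>p}\mathbb E_j\,\widehat{\phi_{g,j}}(s_{g-1})^2\le1.$$
By Parseval's identity, $\mathbb EF_p(\phi)\le2^{-b}$ when $p\ge1$ and $\phi$ is independent of $s_p,\dots,s_m$.

Given the history, user $t$'s message has density $1+2\varepsilon\phi_y(x)\ge1/e$ relative to $Q_t$, with $|\phi_y|\le1$. For record distributions $P'$ and $P''$, the $\chi^2$ divergence between her message laws is thus at most
$$11\varepsilon^2\,\mathbb E_{y\sim Q_t}\big(\phi_y(P')-\phi_y(P'')\big)^2.\tag{10}$$

Split the users into phases $p=1,\dots,m-1$ of size $N_0$. In the hybrid experiment $\mathcal H$, users in phase $p$ draw from $P_p$. Its transcript is independent of $s_m$.

Stop $\mathcal H$ after phase $p$, and compare it with the experiment in which that phase uses $P_{p-1}$ instead. In the latter, the transcript is independent of $s_p,\dots,s_m$. By (9) and (10), the likelihood ratio has second moment at most $(1+11\varepsilon^2/m^2)^{N_0}\le e^{11}$. Cauchy–Schwarz therefore gives, for each user in phase $p$,
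$$\mathbb E_{\mathcal H}\,\mathbb E_{y\sim Q_t}F_p(\phi_y)\le e^62^{-b/2}.$$
By (10) and the chain rule, the KL divergence from $\mathcal H$ to the true experiment, including the secrets, is $O(\varepsilon^2mN_02^{-b/2})=O(1/m)$. The success probability is at most $2^{-b}+O(m^{-1/2})<1/2$. ∎

In terms of $n$, the lower bound is $\tilde\Omega(n+\varepsilon n^{3/2}/r)$, matching Theorem 5.2 for every $r$.

### 6.2 Rounds

In pointer chasing $\mathcal{PC}(\kappa,\ell)$, Alice and Bob each hold a map $[\ell]\to[\ell]$. They must follow $\kappa$ alternating pointers, beginning with Alice's. In the local version, each user holds one of the two inputs, chosen uniformly.

We use two known results. The local version has a sequential protocol with error $1/6$ and $n=O(\kappa\log\ell\cdot\log(\kappa\log\ell)/\varepsilon^2)$ users [JMR20, Section 6]. For large $\kappa$ and $\ell\ge\kappa^5$, a two-party protocol with error $1/3$ and $\kappa$ alternating messages, the first from Bob, needs $\Omega(\ell/\kappa^2)$ bits [NW93].

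**Theorem 6.2.** *Let $\varepsilon\le1$, let $\kappa$ be sufficiently large, and let $\ell\ge\kappa^5$. Any fully interactive $\varepsilon$-locally private protocol that solves $\mathcal{PC}(\kappa,\ell)$ with error $1/4$ in $\kappa-1$ rounds has $N=\Omega(\ell/\kappa^3)$ users.*

*Proof.* Alice and Bob divide the users by public coins. We have $R_t(y\mid x)/Q_t(y)\le e^2$. So the player simulating a user can select her message by rejection sampling from a public list of draws from $Q_t$. Sending the index in unary costs $e^2$ bits in expectation. By Markov's inequality, $O(N\kappa)$ bits suffice with additional error $1/12$.

This gives $\kappa-1$ rounds of simultaneous messages. As in [JMR20], they fit into $\kappa$ alternating messages: Bob sends his first, Alice her first two, Bob his next two, and so on. Hence $N\kappa=\Omega(\ell/\kappa^2)$. ∎

Taking $\log\ell=\Theta(\log^2(\kappa/\varepsilon))$ makes this bound superpolynomial in $n$, while $\kappa=\tilde\Omega(n\varepsilon^2)$. This completes Theorem 1.2.

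## 7 Discussion and Open Problems

Up to polylogarithmic factors, one simulation attains the best possible worst-case number of users, bits per user, and rounds together. Three questions remain.

1. We have not optimized the power of $\log L$, and our proof gives a large one. The dependence on $L$ cannot be removed, since the hidden layers problem of [JMR20] requires a total number of messages exponential in $n$. What is the right power?

2. We compress communication but not computation. Users still evaluate their records against long hypothetical transcripts. When can this work be compressed as well?

3. Chained parity was designed to meet the trade-off. Does a standard estimation or optimization task need polynomially many messages per user to reach its optimal sample complexity?
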